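# Sampling Weak Learners Regularizes Boosting: The Implicit Norm, and Consistency without Early Stopping on Random Dyadic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Large scale boosting picks each weak learner from a short random list of candidates. This is usually analyzed as an approximation of exhaustive search. We show that it solves a different problem, with different statistical properties. The algorithm studied is AdaBoost with the Newton step and shrinkage $t^{-1/2}$ at round $t$.

We make three contributions. (1) For any law of the candidate list under which the training set is separable, the algorithm asymptotically maximizes the margin for an explicit norm. This norm ranges from a kernel norm (one candidate) to the $\ell_1$ norm (exhaustive search). (2) With lists of size $Q$ drawn independently of $N$ i.i.d. examples, and margin $\gamma$ in that norm, the limiting test error is $O(\log(2Q)\log N/(\gamma^2N))$, whatever the VC dimension of the weak learners. (3) For one fixed pool of random dyadic trees, and any $Q$ with $\log Q=o(N)$, the algorithm is Bayes consistent without early stopping, although it fits every training label. This holds for every distribution whose inputs have a bounded density on the unit cube.

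**Keywords:** boosting, feature sampling, implicit regularization, interpolation, consistency

## 1. Introduction

Boosting builds a classifier by adding weak learners one at a time, and most of its cost lies in searching for them. Implementations therefore search a random subset, a device known as LazyBoost (Escudero et al., 2000) or column subsampling (Chen and Guestrin, 2016).

Dubout and Fleuret (2014) ask how many weak learners and examples a round should look at. They answer by maximizing the expected edge of the selected learner, which governs how fast the training loss decreases. They also report that after many rounds a lower loss no longer brings a lower test error. To understand what the amount of search does to the test error, one has to know which classifier the sampled algorithm is heading for.

We identify that classifier for AdaBoost with the Newton step and decreasing shrinkage, and draw two statistical consequences.

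1. On separable data the algorithm maximizes the margin for a norm determined by the sampling scheme (Section 4). The dual norm is the root mean square of the best sampled edge.
2. For data-independent lists of size $Q$, the capacity term in the margin bound is $\log Q$. The size of the pool does not appear (Section 5).
3. On a fixed pool of random dyadic trees, with inputs of bounded density and $\log Q=o(N)$, sampling makes early stopping unnecessary (Section 6). The training error is zero, yet the normalized and clipped vote converges to $\mathrm E[Y\mid X]$. With noisy labels and $Q\ge 3^N$, it converges to zero instead.

## 2. Related Works

With exhaustive search and vanishing shrinkage, boosting maximizes the $\ell_1$ margin (Rosset et al., 2004; Telgarsky, 2013). Gunasekar et al. (2018) extend this to deterministic steepest descent in any norm. Our Theorem 1 uses their comparison of loss decrease with norm growth, applied to the conditional mean of the random update.

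The closest work on sampling is that of Lu and Mazumder (2020). They describe the best of several random weak learners through ordered norms and deduce rates for the training loss. Ustimenko et al. (2023) connect a randomized tree booster with squared loss to kernel regression. Randomization has also been studied as a regularizer of averaged ensembles (Mentch and Zhou, 2020; Ma and Sun, 2026). Our question is which margin the sampled booster maximizes.

The usual generalization bounds for AdaBoost depend on the size or VC dimension of the pool (Schapire et al., 1998), and a tight bound is given by Høgsgaard (2026). To remove this dependence we combine our norm with the PAC-Bayes margin argument of Langford et al. (2001).

The classical consistency theorems for boosting stop it early (Zhang and Yu, 2005; Bartlett and Traskin, 2007). Breiman (2001) suggested that AdaBoost behaves like a random forest in its later rounds. Wyner et al. (2017) argued from experiments that it fits noisy labels only locally. The risk of interpolating boosters has been computed in high-dimensional linear models (Liang and Sur, 2022; Su et al., 2026).

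Consistent interpolating rules exist outside boosting (Devroye et al., 1998). In fixed dimension, Laplace kernel interpolation is inconsistent (Rakhlin and Zhai, 2019), while kernels with a spike tuned to the sample size can be consistent (Haas et al., 2023). The idea that many weak directions absorb noise harmlessly comes from this literature, in particular from Bartlett et al. (2020). We know of no published consistency theorem for unstopped AdaBoost that allows an arbitrary regression function.

## 3. Preliminaries

### 3.1 Sampled Boosting

The training set is $(x_n,y_n)\in\mathcal X\times\{-1,1\}$, $n=1,\dots,N$, with $N\ge2$. Weak learners are maps $h:\mathcal X\to[-1,1]$. All spaces are standard Borel and evaluation is measurable. For a probability vector $\omega$, the edge of $h$ and the margin of a function $f$ are

$$\epsilon_\omega(h)=\sum_n\omega_ny_nh(x_n),\qquad \operatorname{mar}(f)=\min_ny_nf(x_n).$$

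A *sampling scheme* is the law of a finite nonempty random list $\mathcal C$ of weak learners. The list may hold $Q$ independent draws from a pool, all stumps on $Q$ random features, or all trees of a given size on a random set of quantized columns.

---

**Algorithm 1** Sampled AdaBoost. The step is the edge times a shrinkage factor. For binary weak learners the edge is the Newton step of the exponential loss (Friedman et al., 2000).

**Input:** a sampling scheme, and factors $\nu_t\in(0,1]$. Set $f_0=0$.

**for** $t=1,2,\dots$ **do**

1. Set $\omega_n\propto\exp(-y_nf_{t-1}(x_n))$.
2. Draw a fresh list $\mathcal C_t$, select $h_t\in\mathcal C_t$, and compute $\epsilon_t=\epsilon_\omega(h_t)$.
3. Set $f_t=f_{t-1}+\nu_t\epsilon_th_t$.

**end for**

---

Selection is *exact* if $h_t$ maximizes $|\epsilon_\omega|$ over $\mathcal C_t$. When $\operatorname{mar}(f_T)>0$ we write $\hat f_T=f_T/\operatorname{mar}(f_T)$.

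### 3.2 The Sampling Norm

A *representation* of a function $f$ is a joint law of $(\mathcal C,H,A)$ in which $\mathcal C$ follows the scheme, $H\in\mathcal C$, $A$ is real and square integrable, and $f(x)=\mathrm E[AH(x)]$ for all $x$. For a function $f$ on $\mathcal X$ and a function $g$ on weak learners, define

$$\|f\|=\inf_{\text{representations}}(\mathrm EA^2)^{1/2},\qquad \|g\|_*=\Big(\mathrm E\max_{h\in\mathcal C}g(h)^2\Big)^{1/2}.$$

Thus $\|f\|$ is the smallest root mean square step with which one round can produce $f$ on average.

This quantity is homogeneous and at least $\sup|f|$. It also satisfies the triangle inequality. Given two representations with root mean square steps $s_1,s_2$, use the $i$-th with probability $s_i/(s_1+s_2)$ and divide its step by that probability. The result represents the sum, with root mean square step $s_1+s_2$.

By Cauchy–Schwarz,

$$\sum_n\omega_ny_nf(x_n)\le\|f\|\,\|\epsilon_\omega\|_*,\qquad\text{so}\qquad \operatorname{mar}(f)\le\gamma\|f\|,\quad \gamma:=\min_\omega\|\epsilon_\omega\|_*. \tag{1}$$

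We call the training set *separable* if $\gamma>0$.

If $\mathcal C$ consists of $Q$ independent draws from a law $\mu$, then

$$\|g\|_*^2=\int_0^\infty\psi\big(\mu(g^2>t)\big)\,dt,\qquad\psi(s)=1-(1-s)^Q. \tag{2}$$

For $Q=1$, $\|\cdot\|$ is the norm of the kernel $\mathrm E[h(x)h(x')]$. If $\mathcal C$ is a whole finite pool, it is the least $\ell_1$ norm of the coefficients. In between, $\psi(s)$ lies between $1-1/e$ and $1$ times $\min(1,Qs)$. So, up to constants, $\|g\|_*$ is the root mean square of the largest $1/Q$ fraction of the values of $|g|$. For a uniform finite pool this is a rescaled dual of the $k$-support norm (Argyriou et al., 2012).

## 4. The Limit of Sampled Boosting

### 4.1 Maximum Margin

Let $e_t^2$ be the conditional expectation of $\epsilon_t^2$ given the previous rounds. A selection rule has *efficiency* $\rho>0$ if $e_t\ge\rho$ always. On separable data, exact selection has efficiency $\gamma$.

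We consider two schedules:

- **Decreasing:** $\nu_t=t^{-1/2}$. In this case we put $\nu=0$.
- **Constant:** $\nu_t=\nu\in(0,1]$. In this case we only consider $T\ge\nu^{-2}$.

The next two results are proved in Appendix A. The letter $C$ denotes universal constants.

**Theorem 1** *Fix a training set, a rule of efficiency $\rho$, one of the two schedules, a probability measure $P$ on $\mathcal X$, and $\delta\in(0,1)$. Put*

$$\Delta_T=\frac{C\log(2NT/\delta)}{\rho^2\sqrt T}.$$

*With probability at least $1-\delta$, for every $T$ with $\Delta_T\le1/4$, we have $\operatorname{mar}(f_T)>0$ and there is a function $f$ such that*

$$\|\hat f_T-f\|_{L^2(P)}\le\Delta_T,\qquad\operatorname{mar}(f)\ge1-\Delta_T,\qquad\|f\|\le\frac{1+\Delta_T}{\rho\,(1-\nu/2)}.$$

With exact selection and the decreasing schedule, $\operatorname{mar}(f)/\|f\|$ tends to $\gamma$, which by (1) is the best possible value. Without shrinkage ($\nu=1$) the algorithm reaches at least half of it. The auxiliary function $f$ is needed because, for an infinite pool, a finite vote may have infinite norm.

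The limit has a concrete form. Let $\omega^\star$ attain the minimum in (1) and write $\epsilon^\star=\epsilon_{\omega^\star}$. Call *forest* any function $\gamma^{-2}\mathrm E[\epsilon^\star(H)H]$ in which $H$ maximizes $|\epsilon^\star|$ over $\mathcal C$, with ties broken in any way.

**Corollary 1** *On separable data, with exact selection and the decreasing schedule, the $L^2(P)$ distance from $\hat f_T$ to the set of forests tends to zero almost surely.*

The vote thus approaches an average of independent, identically distributed weak learners, all trained on one least favorable weighting of the examples.

### 4.2 Relation with Laminating and Tasting

Theorem 1 allows selection from sampled examples. Suppose $\mathcal C$ is closed under negation and $h_t$ is selected by Laminating, starting from $S$ examples drawn from $\omega$. Theorem 1 of Dubout and Fleuret (2014) bounds the probability of missing the best edge by $s$ or more by $4/(e^{cs^2S}-1)$, for a universal $c>0$. The shortfall therefore has root mean square at most $C/\sqrt S$. By Minkowski's inequality the efficiency is at least $\gamma-C/\sqrt S$, when this is positive. The law of the candidates decides which margin is pursued, and $S$ controls the guaranteed accuracy.

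Tasting chooses among several schemes at every round. Let $\|\cdot\|_k$ and $\|\cdot\|_{*,k}$ be their norms. The proof of Theorem 1 applies unchanged to the norm

$$\inf\Big\{\sum_k\|f^{(k)}\|_k:\ f=\sum_kf^{(k)}\Big\}.$$

Consider an idealized Tasting that picks the scheme with the largest $\|\epsilon_\omega\|_{*,k}$ and then selects exactly. (The original uses an estimated first moment.) Its efficiency is $\min_\omega\max_k\|\epsilon_\omega\|_{*,k}$, and by (1) no normalized margin exceeds this value. With one candidate per list, the problem it solves is hard-margin multiple kernel learning (Bach et al., 2004).

## 5. Generalization

Choosing from a list of size $Q$ conveys at most $\log Q$ nats about the training set. The norm keeps this quantity from accumulating over the rounds. The proof is in Appendix B.

**Theorem 2** *Let the examples be i.i.d., and let $\mathcal C$ have at most $Q$ members and a law that does not depend on them. The efficiency $\rho$ may depend on the training set. With probability at least $1-2\delta$, for every $T$ covered by Theorem 1,*

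$$\mathrm P\big(Yf_T(X)\le0\big)\le C\left(\frac{\log(2Q)\log N}{\rho^2N}+\frac{\log(1/\delta)}N\right)+16\Delta_T^2 .$$

Suppose for instance that under every weighting a fraction $p$ of the pool has absolute edge at least $\theta$. Then $Q=\lceil1/p\rceil$ independent draws give $\gamma^2\ge(1-1/e)\theta^2$. The rarity of good weak learners costs only a logarithm in the bound, and the rest of the pool may be arbitrarily complex.

## 6. Consistency without Early Stopping

When labels are noisy the margin tends to zero, and Theorem 2 is of no use. Knowing the norm exactly, and not only up to a constant, lets us treat this case.

### 6.1 Random Dyadic Trees

Let $\mathcal X=[0,1)^d$. Let $\mathcal P_k$ be the partition into $2^k$ equal boxes obtained by halving all cells $k$ times, cycling through the coordinates. A *random dyadic tree* has a depth $D$ with

$$\mathrm P(D\ge k)=1/k,\qquad k\ge1,$$

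and a vector $\sigma$ of independent fair signs, one for each cell of $\mathcal P_D$. It predicts the sign of the cell containing $x$. The list $\mathcal C$ consists of $Q=Q_N$ independent trees. The pool depends neither on the distribution nor on $N$.

The examples are i.i.d., and $X$ has a density bounded by some $B$. We make no assumption on $\eta(x)=\mathrm E[Y\mid X=x]$. Let $L^\star=\mathrm E(Y-\eta(X))^2$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. Below, $L^2$ refers to the law of $X$.

**Theorem 3** *Suppose $X$ has a bounded density and $\log Q_N=o(N)$. Run Algorithm 1 on random dyadic trees with exact selection and $\nu_t=t^{-1/2}$. With probability tending to one as $N\to\infty$, every $f_T$ with $T\ge N^3$ has zero training error. Moreover,*

$$\sup_{T\ge N^3}\big\|\operatorname{clip}(\hat f_T)-\eta\big\|_{L^2}\longrightarrow0\quad\text{in probability.}$$

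*In particular, the test error of $\operatorname{sign}(f_T)$ tends to the Bayes error, uniformly over $T\ge N^3$.*

Some limit on the search is necessary, as we show in Appendix E.

**Proposition 1** *In the same setting, suppose instead that $Q_N\ge3^N$, that $L^\star>0$, and that ties go to the first candidate drawn. Then $\sup_{T\ge N^3}\|\hat f_T\|_{L^2}\to0$ in probability, whatever $\eta$ is.*

### 6.2 The Price of Fitting Noise

Let $\lambda=\lfloor\log_2N\rfloor$ and let $Z$ be standard Gaussian. Define

$$m(s)=\int_0^\infty\psi\big(s\,\mathrm P(Z^2>t)\big)\,dt,\qquad m=m(1/\lambda).$$

The function $\psi$ is concave and increasing, and $s\le\psi(s)\le\min(1,Qs)$. Hence $m(\cdot)$ is increasing, $m(cs)\le c\,m(s)$ for $c\ge1$, and

$$s\le m(s)\le2\log Q+2. \tag{3}$$

Both lemmas below hold under the assumptions of Theorem 3. They are proved in Appendices C and D.

**Lemma 1** $\ 1/\gamma\le\sqrt{N/m}\,\big(\sqrt{L^\star}+o_P(1)\big)$.

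**Lemma 2** *Let $\zeta_N=o_P(1)$. Then $\|\operatorname{clip}(f)-\eta\|_{L^2}=o_P(1)$, uniformly over all $f$ with $\operatorname{mar}(f)\ge1$ and $\|f\|\le\sqrt{N/m}\,(\sqrt{L^\star}+\zeta_N)$.*

The idea is as follows. Trees with far fewer than $N$ leaves cannot fit the noise. Trees with far more leaves fit it without affecting test points. Trees with about $N$ leaves would do harm, but a vote that relies on them pays a strictly larger norm. A vote of nearly minimal norm therefore gives them negligible weight.

*Proof of Theorem 3.* By Lemma 1 and (3), $\gamma^{-2}\le2N\lambda$ with probability tending to one. Apply Theorem 1 with $\rho=\gamma$ and $\delta=1/N$. Then $\sup_{T\ge N^3}\Delta_T=o_P(1)$, and the margins are positive. If $f$ is the function given by that theorem, Lemma 2 applies to $f/(1-\Delta_T)$. Its clipped version is within $2\Delta_T$ of $\operatorname{clip}(\hat f_T)$ in $L^2$. Finally, the excess classification error of any score is at most its $L^1$ distance to $\eta$. ∎

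## 7. Conclusion

Sampling the weak learners changes the margin that boosting maximizes. The new norm has a capacity governed by the length of the candidate list. On random dyadic trees it yields a consistent interpolating classifier.

The analysis has two limits. We use the Newton step rather than exact line search, and we prove exact margin maximization only for decreasing shrinkage. Also, Theorem 3 concerns one pool and gives no rate. It would be useful to characterize the pools for which it holds, and to determine how the rate depends on $Q$.

## Appendix A

**Proof of Theorem 1.** Let $d_t$ be the conditional expectation of the function $\epsilon_th_t$ given the previous rounds. The conditional law of $(\mathcal C_t,h_t,\epsilon_t)$ is a representation of $d_t$, so $\|d_t\|\le e_t$. With sums over $t\le T$, put

$$\bar f_T=\sum\nu_td_t,\qquad s_T=\sum\nu_te_t,\qquad U_T=\sum\nu_t,\qquad V_T=\sum\nu_t^2 .$$

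Then $\|\bar f_T\|\le s_T$ and $s_T\ge\rho U_T$.

By Hoeffding's lemma, round $t$ changes $\log\sum_ne^{-y_nf(x_n)}$ by at most $-\nu_t\epsilon_t^2+\nu_t^2\epsilon_t^2/2$. This quantity starts at $\log N$ and is always at least $-\operatorname{mar}(f)$. Therefore

$$\operatorname{mar}(f_T)\ge\sum\nu_t(1-\nu_t/2)\epsilon_t^2-\log N. \tag{4}$$

A Hilbert space valued martingale with increments bounded by $c_t$ has norm at least $a$ with probability at most $2\exp(-a^2/(2\sum c_t^2))$ (Pinelis, 1994). We apply this with $c_t=2\nu_t$ to $N+2$ martingales:

- $f_T-\bar f_T$ in $L^2(P)$;
- its value at each training point;
- $\sum\nu_t(1-\nu_t/2)(\epsilon_t^2-e_t^2)$.

By a union bound, with probability at least $1-\delta$ all of them are bounded, for all $T$, by

$$E_T=\sqrt{8V_T\log\big(2(N+2)T(T+1)/\delta\big)} .$$

Since $\rho\le e_t\le1$, Equation (4) gives

$$\operatorname{mar}(f_T)\ge\rho(1-\nu/2)s_T-R_T,$$

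where $R_T=\log N+E_T$ for the constant schedule and $R_T=\log N+E_T+V_T/2$ for the decreasing one.

In both cases $U_T\ge\sqrt T$ and $R_T\le C'U_T\log(2NT/\delta)/\sqrt T$. Also $\rho(1-\nu/2)s_T\ge\rho^2U_T/2$. Taking $C=4C'$ gives

$$E_T\le R_T\le\tfrac12\Delta_T\,\rho(1-\nu/2)s_T,\qquad \operatorname{mar}(f_T)\ge\frac{\rho(1-\nu/2)s_T}{1+\Delta_T}. \tag{5}$$

The function $f=\bar f_T/\operatorname{mar}(f_T)$ has the three stated properties. ∎

**Proof of Corollary 1.** By Theorem 1 and a rescaling, it suffices to consider $f=\mathrm E[AH]$ with $\operatorname{mar}(f)\ge1$ and $\mathrm EA^2\le(1+\theta)/\gamma^2$, as $\theta\to0$.

Let $\Gamma=\max_{\mathcal C}|\epsilon^\star|$, so that $\mathrm E\Gamma^2=\gamma^2$. Since $\mathrm E[A\epsilon^\star(H)]\ge1$,

$$\mathrm E\big(\gamma^2A-\epsilon^\star(H)\big)^2+\mathrm E\big[\Gamma^2-\epsilon^\star(H)^2\big]=\gamma^4\mathrm EA^2-2\gamma^2\mathrm E[A\epsilon^\star(H)]+\gamma^2\le\theta\gamma^2 .$$

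Both terms on the left are nonnegative. The first shows that $f$ is uniformly within $\sqrt\theta/\gamma$ of $\gamma^{-2}\mathrm E[\epsilon^\star(H)H]$.

Since $\mathcal C$ is finite, its non-maximizers fall short of $\Gamma^2$ by a positive gap, whose law does not depend on $\theta$. The second term thus forces the probability that $H$ is not a maximizer to tend to zero. Replacing $H$ by a maximizer on that event gives a forest uniformly close to $f$. ∎

## Appendix B

**Proof of Theorem 2.** Fix an integer $\beta\ge1$ and consider any $f$ with $\operatorname{mar}(f)\ge3/4$ and $\|f\|<\beta$. Take a representation with $\mathrm EA^2\le\beta^2$.

Define a posterior law for a random function $G$ by giving $\operatorname{sign}(A)H$ the weight $|A|/\beta$ and putting the remaining mass on zero. Then $f=\beta\,\mathrm EG$. Under the prior, $G$ is zero with probability $1/2$, and otherwise a uniform member of $\mathcal C$ with a fair sign.

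Record $\mathcal C$ along with $G$ outside the zero atom, which can only increase the divergence. The density of the posterior is at most $2$ on that atom and at most $4Q\,\mathrm E[|A|\mid\mathcal C]/\beta$ elsewhere. By Jensen's inequality,

$$\mathrm{KL}\le\log\big(2+4Q\,\mathrm EA^2/\beta^2\big)\le\log(6Q).$$

Let $\bar G$ be the average of $k=\lceil32\beta^2\log N\rceil$ independent copies of $G$, and use the loss $\mathbf 1\{y\beta\bar G(x)\le1/2\}$. By Hoeffding's inequality, its posterior mean is at most $1/N$ at each training point, and at least $1-1/N$ wherever $yf(x)\le1/4$.

The PAC-Bayes inequality (Catoni, 2007) states that with probability $1-\delta'$, for all posteriors, the true risk is at most twice the empirical risk plus $2(\mathrm{KL}+\log(1/\delta'))/N$. Hence

$$\mathrm P\big(Yf(X)\le1/4\big)\le\frac{3+2k\log(6Q)+2\log(1/\delta')}N .$$

Take $\delta'=\delta/(\beta(\beta+1))$ and a union bound over $\beta$. Apply Theorem 1 with $P$ the law of $X$. The function it provides qualifies with $\beta=\lceil3/\rho\rceil$. By Chebyshev's inequality, it differs from $\hat f_T$ by more than $1/4$ with probability at most $16\Delta_T^2$. ∎

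## Appendix C

We first compare edges of deep trees with Gaussians.

**Lemma 3** *Let $\tau=\tau_N\to0$. For $j\ge k$, let $v_j\in\mathbb R^{\mathcal P_j}$ satisfy $\|v_j\|_2\le1$ and $\|v_j\|_\infty\le\tau$. Put $g(h)=\mathbf 1\{D\ge k\}\langle v_D,\sigma\rangle$. Uniformly in $k$ and the $v_j$:*

*(i) $\|g\|_*^2\le(1+o(1))\,m(1/k)$.*

*(ii) If all $\|v_j\|_2=1$ and $\tau^2\log Q\to0$, then $\|g\|_*^2\ge(1-o(1))\,m(1/k)$.*

*Proof.* Fix $\theta\in(0,1)$ and let $\Sigma=\langle v_j,\sigma\rangle$. For $N$ large and all $x\ge0$,

$$\mathrm P(|\Sigma|>(1+\theta)x)\le(1+\theta)\,\mathrm P(|Z|>x).$$

For $x$ above a constant depending on $\theta$, this follows from Hoeffding's inequality. For $x$ near zero the right side exceeds one. In between it follows from Lindeberg's theorem, since every limit law of $\Sigma$ is centered Gaussian with variance at most one. Equation (2) and the concavity of $\psi$ then give $\|g\|_*^2\le(1+\theta)^3m(1/k)$.

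For (ii) we use Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1). It provides $x_\theta,c_\theta>0$ such that $\mathrm P(\Sigma>x)\ge e^{-(1+\theta)x^2/2}$ whenever $\|v_j\|_2=1$ and $x_\theta\le x\le c_\theta/\tau$. Combine this with $\mathrm P(|Z|>x)\le e^{-x^2/2}$, and use Lindeberg's theorem for bounded $x$. For $N$ large we get

$$\mathrm P(|\Sigma|>(1-\theta)x)\ge(1-\theta)\,\mathrm P(|Z|>x),\qquad 0\le x\le c_\theta/\tau.$$

Equation (2) now gives

$$\|g\|_*^2\ge(1-\theta)^3\Big(m(1/k)-\frac{2Q}ke^{-c_\theta^2/(2\tau^2)}\Big).$$

The subtracted term is $o(1/k)$, and $m(1/k)\ge1/k$. ∎

Call a training point *$k$-isolated* if it is alone in its cell of $\mathcal P_k$. A given point fails to be so with probability at most $BN2^{-k}$. In particular, all points are $3\lambda$-isolated with probability tending to one.

Let $\eta_k$ be the conditional mean of $Y$ given the cell of $\mathcal P_k$, set to zero on null cells. By martingale convergence, $\eta_k\to\eta$ in $L^2$.

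**Proof of Lemma 1.** Let $I$ be a set of $k$-isolated points, split into groups of size at least $cN$ for a fixed $c>0$. Let $\xi\in\mathbb R^I$ be constant on each group. We claim that for all $\omega$,

$$\sum_{n\in I}\omega_n\xi_n\le(1+o(1))\frac{\|\xi\|_2}{\sqrt{m(1/k)}}\,\|\epsilon_\omega\|_*. \tag{6}$$

Given a depth $D\ge k$, the values $y_nh(x_n)$, $n\in I$, are independent fair signs. They are independent of the values at the other training points, which are centered. So

$$g_\omega(h)=\mathbf 1\{D\ge k\}\sum_{n\in I}\omega_ny_nh(x_n)$$

is a conditional expectation of $\mathbf 1\{D\ge k\}\epsilon_\omega(h)$. Jensen's inequality gives $\|g_\omega\|_*\le\|\epsilon_\omega\|_*$.

The quantity $\|g_\omega\|_*$ is a convex, permutation invariant function of $(\omega_n)_{n\in I}$. It therefore does not increase when this vector is replaced by the vector $\bar\omega$ of its group averages. We have $\|\bar\omega\|_\infty\le\|\bar\omega\|_2/\sqrt{cN}$ and $\log Q=o(N)$. So Lemma 3(ii) gives

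$$\|g_{\bar\omega}\|_*\ge(1-o(1))\sqrt{m(1/k)}\,\|\bar\omega\|_2.$$

Since $\sum_I\omega_n\xi_n=\langle\bar\omega,\xi\rangle$, Equation (6) follows.

Now fix $\theta\in(0,1)$ and choose $j$ with $\mathrm E(Y-\eta_j(X))^2<L^\star+\theta$. The function $\eta_j$ is a linear combination of trees of depth $j$. Each of them lies in $\mathcal C$ with probability bounded below independently of $N$. Hence $\|\eta_j\|\le C_j$ for a constant $C_j$ independent of $N$.

Put $\xi_n=1-y_n\eta_j(x_n)\in[0,2]$. By (1),

$$1\le C_j\|\epsilon_\omega\|_*+\sum_n\omega_n\xi_n .$$

We bound the sum by two uses of (6), both valid with probability tending to one.

- Take $k=\lambda+\lceil\log_2\lambda\rceil$, so that $m(1/k)\sim m$. Let $I$ be the set of all $k$-isolated points, which omits $o_P(N)$ points. Group them by label and cell of $\mathcal P_j$. The nonempty groups have linear size, and $\|\xi\|_2^2\le N(L^\star+\theta)$.
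- Take $k=3\lambda$, so that $m(1/k)\ge m/3$. Use one group of $\lceil\theta N\rceil$ points containing all the omitted ones, and replace $\xi$ by $2$.

Together these give, for all $\omega$,

$$1\le\Big(C_j+(1+o(1))\sqrt{N/m}\,\big(\sqrt{L^\star+\theta}+2\sqrt{3\theta}\big)\Big)\|\epsilon_\omega\|_* .$$

By (3), $N/m\to\infty$. Since $\theta$ is arbitrary, the lemma follows. ∎

## Appendix D

Choose $\ell=\ell_N$ such that

$$\lambda-\ell\to\infty,\qquad2^{\lambda-\ell}\le\lambda,\qquad4^{\lambda-\ell}\,\mathrm E|\eta-\eta_\ell|\to0 .$$

This is possible because $\sup_{k\ge\lambda/2}\mathrm E|\eta-\eta_k|\to0$. Fix an integer $M\ge1$ and put $u=\lambda+M$.

For $z\in\mathbb R^N$, let $G_kz$ be the vector of its sums over the cells of $\mathcal P_k$. Let $J_k$ be the orthogonal projection of $\mathbb R^N$ that averages within these cells. With $y$ the vector of labels, define the residuals

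$$r=y-J_\ell y,\qquad r'=y-J_uy .$$

Let $\hat L$ and $L$ be the empirical and true squared errors. Taking the supremum over $[-1,1]$-valued functions constant on the cells of $\mathcal P_k$,

$$\mathrm E\sup|\hat L-L|\le3\sum_{c\in\mathcal P_k}\sqrt{\mathrm P(X\in c)/N}\le3\sqrt{2^k/N}. \tag{7}$$

To see this, expand $(y-g)^2=1-2yg+g^2$ and bound the deviations of the count and of the label sum in each cell.

**Lemma 4** *(i) $\|r\|_2^2/N\to L^\star$ in probability.*

*(ii) If $L^\star>0$, there is $c>0$ such that, with probability tending to one, at least $cN$ cells of $\mathcal P_u$ hold exactly two points with opposite labels. In that case $\|r'\|_2^2\ge cN$.*

*(iii) For fixed $t\in[0,1]$ and $z=r+tr'$, we have $\sup_{k>\ell}\|G_kz\|_2\le\|z\|_2+o_P(\sqrt N)$.*

*Proof.* (i) The quantity $\|r\|_2^2/N$ is the minimum of $\hat L$ over the class in (7) with $k=\ell$. We have $2^\ell=o(N)$ and $L(\eta_\ell)\to L^\star$.

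(ii) Let $p_c^\pm=\mathrm P(X\in c,Y=\pm1)$, and let $p$ be the density of $X$. The expected number of such cells is

$$N(N-1)\sum_{c\in\mathcal P_u}p_c^+p_c^-(1-p_c^+-p_c^-)^{N-2}.$$

Here $p_c^++p_c^-\le2B/N$. By martingale convergence, $2^u\sum_cp_c^+p_c^-\to\frac14\int p^2(1-\eta^2)>0$. So the expectation is of order $N$. Changing one example changes the count by at most two, and the bounded differences inequality concludes. Each such cell contributes $2$ to $\|r'\|_2^2$.

(iii) Write $\|G_kz\|_2^2-\|z\|_2^2=\sum_{c\in\mathcal P_\ell}\Xi_c$, where $\Xi_c$ sums $z_nz_{n'}$ over the ordered pairs of distinct points of $c$ that share a cell of $\mathcal P_k$. Condition on the inputs. The $\Xi_c$ are then independent, and $|\Xi_c|\le16N_c^2$, where $N_c$ is the number of points in $c$.

Suppose the labels in $c$ were i.i.d. with mean $\eta_\ell$. Then $z$ would be centered on $c$, with covariance a nonnegative multiple of

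$$(I-J_\ell)+(2t+t^2)(I-J_u).$$

This matrix has nonpositive off-diagonal entries, so $\Xi_c$ would have nonpositive mean.

Coupling the true labels with such labels bounds the conditional mean of $\sum_c\Xi_c$ by

$$16\sum_cN_c^2\sum_{x_n\in c}|\eta-\eta_\ell|(x_n).$$

This bound does not depend on $k$, and its expectation is $O(N4^{\lambda-\ell}\mathrm E|\eta-\eta_\ell|)=o(N)$. The conditional variance is at most $256\sum_cN_c^4$, whose expectation is $O(N\lambda^3)$. Chebyshev's inequality and a union bound handle all $k\le3\lambda$. For larger $k$ all points are isolated, and the sum vanishes. ∎

**Proof of Lemma 2.** All error terms below are uniform in $f$.

*Step 1: splitting by depth.* Take a representation of $f$ with $(\mathrm EA^2)^{1/2}\le(1+1/N)\|f\|$. Let

$$\phi_k=\mathrm E\big[AH\,\mathbf 1\{H\text{ has depth }k\}\big],$$

so that $f=\sum_k\phi_k$ with absolute convergence. Identify $\phi_k$ with the vector of its values on the cells of $\mathcal P_k$, and set

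$$b_k=\max\big\{\langle\phi_k,v\rangle:\ \|v\|_2\le1,\ \|v\|_\infty\le N^{-1/4}\big\}.$$

Build $g$ as in Lemma 3 from the maximizers for $k>\ell$. Then $\sum_{k>\ell}b_k=\mathrm E[Ag(H)]\le(\mathrm EA^2)^{1/2}\|g\|_*$, and $m(1/(\ell+1))\sim m$. Put $W=\sum_{\ell<k\le u}b_k$ and $W'=\sum_{k>u}b_k$. Lemma 3(i) gives

$$W+W'\le\sqrt N\big(\sqrt{L^\star}+o_P(1)\big). \tag{8}$$

Each cell of $\mathcal P_\ell$ holds at most $2B\lambda$ points on average. By Chernoff's bound, with probability tending to one, none holds more than $N^{1/5}$. For $k>\ell$ and $\|z\|_\infty\le4$ it follows that

$$\sum_nz_n\phi_k(x_n)\le b_k\max\big(\|G_kz\|_2,\ N^{1/4}\|G_kz\|_\infty\big)\le b_k\big(\|G_kz\|_2+o(\sqrt N)\big). \tag{9}$$

For $k>\ell$ the vector $v=2^{-k/2}\operatorname{sign}(\phi_k)$ is feasible in the definition of $b_k$. Hence

$$\mathrm E_X|\phi_k(X)|\le B\,2^{-k/2}b_k. \tag{10}$$

*Step 2: intermediate depths are not used.* We show that $W=o_P(\sqrt N)$. If $L^\star=0$ this follows from (8), so assume $L^\star>0$.

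Fix $t\in(0,1]$ and let $z=r+tr'$. Averages of labels lie in $[-1,1]$, so $y_nz_n\ge0$ and $\|z\|_\infty\le4$. Moreover, $G_kz=0$ for $k\le\ell$, and $G_kz=G_kr$ for $k\le u$. By orthogonality,

$$\langle y,z\rangle=\|r\|_2^2+t\|r'\|_2^2,\qquad\|z\|_2^2=\|r\|_2^2+(2t+t^2)\|r'\|_2^2 .$$

Therefore

$$
\begin{aligned}
\|r\|_2^2+t\|r'\|_2^2&\le\sum_nz_nf(x_n)\\
&\le W\|r\|_2+W'\|z\|_2+o_P(N)\\
&\le\|r\|_2\|z\|_2-W\big(\|z\|_2-\|r\|_2\big)+o_P(N).
\end{aligned}
$$

The first line uses $\operatorname{mar}(f)\ge1$. The second uses (9) and Lemma 4(iii), applied to $r$ and to $z$. The third uses (8) and Lemma 4(i).

Since $\|r\|_2\|z\|_2\le\frac12(\|r\|_2^2+\|z\|_2^2)$, we obtain

$$W\big(\|z\|_2-\|r\|_2\big)\le\tfrac12t^2\|r'\|_2^2+o_P(N).$$

Also $\|z\|_2+\|r\|_2\le3\sqrt N$, so $\|z\|_2-\|r\|_2\ge2t\|r'\|_2^2/(3\sqrt N)$. With Lemma 4(ii) this yields $W\le t\sqrt N+o_P(\sqrt N)$. As $t$ is arbitrary, $W=o_P(\sqrt N)$.

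*Step 3: the shallow part estimates $\eta$.* For $N$ large, $\lambda-M>\ell$. Let $f^\circ=\sum_{k\le\lambda-M}\phi_k$ and $g^\circ=\operatorname{clip}(f^\circ)$. Now put $z_n=y_n-g^\circ(x_n)$ if $x_n$ is $u$-isolated, and $z_n=0$ otherwise.

Whenever $z_n\ne0$,

$$0<y_nz_n\le1-y_nf^\circ(x_n)\le y_n(f-f^\circ)(x_n).$$

So $z_n^2\le z_n(f-f^\circ)(x_n)$ for all $n$.

For $k>u$ we have $\|G_kz\|_2=\|z\|_2$. For $\lambda-M<k\le u$, a cell of $\mathcal P_k$ holds at most $4^M$ points that are $u$-isolated, so $\|G_kz\|_2\le2^M\|z\|_2$. By (9),

$$\|z\|_2^2\le(2^MW+W')\|z\|_2+o_P(N).$$

Step 2 and (8) then give $\|z\|_2^2\le N(L^\star+o_P(1))$.

The points that are not $u$-isolated form an expected fraction at most $2B2^{-M}$ of the sample, and each has squared error at most $4$. We have $L(g^\circ)-L^\star=\|g^\circ-\eta\|_{L^2}^2$. Using (7) with $k=\lambda-M$,

$$\|g^\circ-\eta\|_{L^2}^2\le R+o_P(1),\qquad\mathrm ER\le8B2^{-M}+3\cdot2^{-M/2},$$

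where the random variable $R\ge0$ does not depend on $f$.

*Step 4: the rest does not affect test points.* By (10), (8) and Step 2,

$$\mathrm E_X|f-f^\circ|\le B\big(2^{-(\lambda-M)/2}W+2^{-u/2}W'\big)\le2B\,2^{-M/2}+o_P(1).$$

Finally, $|\operatorname{clip}(f)-g^\circ|^2\le2|f-f^\circ|$. Since $M$ is arbitrary, Markov's inequality applied to $R$ completes the proof. ∎

## Appendix E

**Proof of Proposition 1.** Fix $M$ and put $u=\lambda+M$. With probability tending to one, all points are $3\lambda$-isolated and some cell of $\mathcal P_u$ holds both labels. The second fact is Lemma 4(ii), which does not involve $Q$.

On this event, a random tree fits all labels with probability at least $2^{-N}/(3\lambda)$. So $\mathcal C$ contains such a tree with probability $1-o(1)$, and $\gamma\to1$.

All boosting weights are positive. Hence, in each round, with conditional probability $1-o(1)$ the selected tree or its negation fits all labels. Such a tree has depth greater than $u$. The selection depends only on values at training points, so the value of that tree at a point of an empty cell of $\mathcal P_u$ is still a fair sign.

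In the notation of Appendix A, it follows that $|d_t|=o(1)$ on the empty cells, uniformly in $t$. The other cells have total probability at most $2B2^{-M}$, and $|d_t|\le1$ there. By (5), for all $T\ge N^3$ we have $\operatorname{mar}(f_T)\ge(1-o(1))U_T$ and $\|f_T-\bar f_T\|_{L^2}=o(U_T)$. Thus

$$\sup_{T\ge N^3}\|\hat f_T\|_{L^2}^2\le2B2^{-M}+o_P(1),$$

and $M$ is arbitrary. ∎
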